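# cLSTD: Tracking LSTD(λ) with Sparse Features in $n^{2-2/\omega}$ Time per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

LSTD(λ) learns at a speed that does not depend on the conditioning of its $n$ features, but it costs order $n^2$ per time step. iLSTD(λ) costs $O(kn)$ when only $k$ features are active, but it gives up that independence. We introduce cLSTD(λ), a randomized algorithm that follows the predictions of LSTD(λ) after every transition, to within any chosen fraction of a data-dependent error bar. It needs no assumption on conditioning, mixing or approximation error. For a fixed discount and accuracy, and up to logarithms, every step takes $(kn^2)^{1-1/\omega}$ exact arithmetic operations, where $\omega$ is the exponent of matrix multiplication. For constant $k$ this is $n^{4/3}$ with schoolbook multiplication and less than $n^{1.16}$ with fast multiplication. Making $n$ successive predictions is therefore cheaper than one dense inversion. We also obtain cost $n^{\omega-1}$ for dense features, and cost $kn$ if a lag of $2n$ transitions is allowed.

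## 1 Introduction

In online policy evaluation, a learner watches a trajectory and keeps an estimate of the value function. TD learning [Sutton, 1988] is cheap, but correlated features can make it arbitrarily slow. LSTD [Bradtke and Barto, 1996; Boyan, 2002] avoids this by solving a linear system, at quadratic cost per step.

Geramifard and colleagues [2007] proposed that sparse features should make the quality of LSTD available at close to linear cost. Their iLSTD(λ) relaxes a few coordinates of the system on each step. They proved that with random coordinates it has the right limit. That theorem says nothing about the distance from LSTD at a finite time, and coordinate relaxation is itself slow on ill-conditioned systems.

This paper proves a finite-time result for arbitrary trajectories. The algorithm, *compressed* LSTD or cLSTD(λ), has the following worst-case cost per step, up to logarithms and with $k$, the discount and the accuracy held fixed.

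| Matrix multiplication | Dense features | Sparse features |
|---|---|---|
| schoolbook, $\omega=3$ | $n^2$ | $n^{4/3}$ |
| $\omega=2.372$ [Alman *et al.*, 2025] | $n^{1.372}$ | $n^{1.157}$ |
| any $\omega>9/4$ [OpenAI, 2026, preprint] | $n^{5/4+o(1)}$ | $n^{10/9+o(1)}$ |

The algorithm periodically subsamples the past and factors the resulting sparse matrix. Between these times it handles new transitions in a hierarchy of random projections. The difficulty is accuracy. The LSTD matrix is not symmetric, and a relative error $\eta$ in it can shift a prediction by $\eta\sqrt p$ error bars after $p$ transitions. We remove the factor $\sqrt p$ by coupling logarithmically many independent approximations in a ring.

## 2 Background

A fixed policy produces feature vectors $\phi_1,\dots,\phi_T\in\mathbb R^n$, each with at most $k$ non-zero entries. A reward $r_t\in[-1,1]$ arrives with $\phi_t$. Until Section 5 this sequence is arbitrary, except that it must not depend on the learner's random numbers. Let $\gamma\in[0,1)$, $\lambda\in[0,1]$, $H=1/(1-\gamma)$ and $\|x\|_M^2=x^\top Mx$.

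We count operations on exact real numbers, including square roots, comparisons, and uniform or Gaussian draws. Let $\omega\in(2,3]$ be any number for which $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Inversion and Cholesky factorization then have the same cost. Given an accuracy $\epsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$, the notation $O^*$ hides a fixed polynomial in $H$, $1/\epsilon$ and $\log(nT/\delta)$. It hides nothing about the data.

### 2.1 Least-Squares TD

With traces $z_0=0$ and $z_t=\gamma\lambda z_{t-1}+\phi_t$, define

$$A_t=I+\sum_{i<t}z_i(\phi_i-\gamma\phi_{i+1})^\top+z_t\phi_t^\top,\qquad b_t=\sum_{i<t}z_ir_{i+1},\qquad \theta_t=A_t^{-1}b_t. \tag{1}$$

The identity is a regularizer, and rescaling the features makes it as weak as desired. The last term of $A_t$ counts the current state before its outcome is known, as in the forecaster of Vovk [2001] and Azoury and Warmuth [2001]. Without that term the matrix can be singular. Throughout, LSTD(λ) means (1).

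Let $\Sigma_t=I+\sum_{i\le t}\phi_i\phi_i^\top$. We call $\|x\|_{\Sigma_t^{-1}}$ the *error bar* at $x$.

Step $t$ adds $uv^\top$ to $A$ and $uy$ to $b$ for two *samples* $(u,v,y)$:

$$(z_{t-1},\,0,\,r_t)\qquad\text{and}\qquad(z_t-\gamma z_{t-1},\,\phi_t,\,0). \tag{2}$$

Expanding the traces gives

$$A_t=I+\sum_{i\le j\le t}a_{j-i}\,\phi_i\phi_j^\top,\qquad a_0=1,\quad a_l=-\gamma(1-\lambda)(\gamma\lambda)^{l-1}\ \ (l\ge1). \tag{3}$$

Here $\sum_{l\ge1}|a_l|=1-1/H_\lambda$, where $H_\lambda=H(1-\gamma\lambda)\le H$.

**Lemma 1** *For all $x,x'$,*

$$x^\top A_tx\ge\|x\|^2_{\Sigma_t}/H_\lambda,\qquad |x^\top A_tx'|\le2\|x\|_{\Sigma_t}\|x'\|_{\Sigma_t},$$

$$\sum_{i\le t}(x^\top z_i)^2\le(H/H_\lambda)^2\|x\|^2_{\Sigma_t},\qquad \sum_{i\le t}\big(x^\top(z_i-\gamma z_{i-1})\big)^2\le4\|x\|^2_{\Sigma_t}.$$

*In particular $\|A_t^{-1}x\|_{\Sigma_t}\le H_\lambda\|x\|_{\Sigma_t^{-1}}$, and likewise for $A_t^{-\top}$.*

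**Proof** The sequences $x^\top z_i$ and $x^\top(z_i-\gamma z_{i-1})$ are the convolutions of $x^\top\phi_i$ with $(\gamma\lambda)^l$ and $a_l$. The operator norm of a convolution is at most the sum of its absolute coefficients. For the first inequality, separate the term $a_0$. □

### 2.2 Faster Methods

Successors of iLSTD use stochastic approximation [Prashanth *et al.*, 2014] or low-rank matrices [Gehring *et al.*, 2016; Pan *et al.*, 2017]. Their guarantees depend on the spectrum of the problem.

Exact dynamic inversion has no such dependence. Building on Sankowski [2004], van den Brand and colleagues [2019] obtain $O(n^{1.407})$ per changed entry and $O(n^{1.529})$ per changed column. A step with traces changes $k$ columns. These methods gain nothing with schoolbook multiplication, and their exponents would be $1.25$ and $1.5$ even if $\omega$ were $2$.

For ordinary regression, Jiang and colleagues [2023] maintain a near-optimal objective value in time nearly linear in the input, plus a term at least cubic in $n$. Storjohann and Yang [2015] use fast multiplication to solve the leading subsystems of a square system whose rows arrive online.

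We borrow several ideas. Random factors of a covariance appear in ensemble Kalman filters [Evensen, 1994], and sketched orthogonalization in Balabanov and Grigori [2022]. The level structure follows Bentley and Saxe [1980]. Leverage sampling of a stream is studied by Cohen and colleagues [2016]. The bias of an inverted sketch is studied by Dereziński and colleagues [2021], and Agarwal and colleagues [2017] avoid such bias by using independent factors in a Neumann series. Our ring closes such a series into a single linear system that can be updated online.

### 2.3 Tools

An event holds *with high probability* (whp) if its failure probability can be reduced to any $\delta_0$ by enlarging sample and sketch sizes by powers of $\log(nT/\delta_0)$. We use polynomially many such events, so union bounds are absorbed by $O^*$.

**T1** [Tropp, 2015, Corollary 6.2.1]. Suppose a random $n\times n$ matrix satisfies $\|Z\|\le L$ and $\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\le v$. The mean of $m$ independent copies is within $\eta$ of $\mathbb EZ$, except with probability $2n\exp(-m\eta^2/(2v+4L\eta/3))$.

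**T2** [Davidson and Szarek, 2001]. A *Gaussian sketch* $S$ has $m$ rows of independent $N(0,1/m)$ entries. On a fixed $D$-dimensional subspace, the form $S^\top S-I$ has norm at most $\eta\le1$ whp once $m$ exceeds $D/\eta^2$ by logarithmic factors.

**T3** [Ailon and Chazelle, 2009]. A *Hadamard sketch* pads the dimension to a power of two, flips signs at random, applies the Hadamard transform, and keeps $m$ independently sampled, rescaled coordinates. It takes nearly linear time to apply. It has property T2, and for fixed unit vectors $x,y$, whp $|y^\top(S^\top S-I)x|\le m^{-1/2}$ up to logarithms. Both facts follow from T1, because by Hoeffding's inequality the transform spreads each fixed vector evenly over the coordinates, up to logarithms.

The last tool is the classical finite termination of the Lanczos process, which Parker and Fox [2012] use for Gaussian sampling.

**Lemma 2** *Let $Q$ be a symmetric positive definite $N\times N$ matrix that can be applied to a vector in $\tau\ge N$ operations. With probability one, a square $P$ with $PP^\top=Q^{-1}$ can be found in $O(N\tau)$ operations.*

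**Proof** Let $D$ be diagonal with independent uniform entries. The discriminant of the characteristic polynomial of $DQD$ is a polynomial in $D$. It is not identically zero: for $D=\mathrm{diag}(\eta,\eta^2,\dots)$ the $i$th largest eigenvalue lies in $\eta^{2i}[\lambda_{\min}(Q),\lambda_{\max}(Q)]$, and these intervals are disjoint for small $\eta$. So $DQD$ has distinct eigenvalues almost surely.

From a Gaussian start, the three-term Lanczos recurrence therefore runs for $N$ steps. It yields an orthogonal $O$ for which $O^\top DQDO$ is tridiagonal. Write this matrix as $LL^\top$ with $L$ bidiagonal, and compute $P=DOL^{-\top}$ in $O(N^2)$ operations. □

## 3 The New Algorithm

### 3.1 Systems and the Tracker

A *system* is a sequence of steps, each consisting of $\nu$ *equations* $(g,c,d)$. Here $g$ and $c$ are vectors in a Euclidean space and $d$ is a number. Let $G_j,C_j,d_j$ collect the first $j$ steps. Define

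$$\xi_j=G_j(C_j^\top G_j)^{-1}d_j,\qquad \Pi_j=G_j(C_j^\top G_j)^{-1}C_j^\top,\qquad \xi_0=0,\quad\Pi_0=0.$$

The *value* after $j$ steps at a query vector $q$ is $\langle q,\xi_j\rangle$.

LSTD has this form. Fix an *anchor* time $s$ and a factorization $A_s^{-1}=E^\top F$. Give each later sample its own extra coordinate, with unit vector $e$, and set

$$g=(Fu,e),\qquad c=(Ev,e),\qquad d=y-v^\top\theta_s,\qquad q=(Ex,0). \tag{4}$$

By the Woodbury identity, the value at time $t$ is $x^\top(\theta_t-\theta_s)$.

The *tracker* approximates the values of a system of $h$ steps online. A tracker state $(\xi,M_c,M_g)$ represents each unprocessed equation by $(M_gg,\,M_cc,\,d-\langle c,\xi\rangle)$ and the query by $M_cq$. The initial state is $(0,I,I)$. There are two operations.

* To *compress*, multiply $M_c$ and $M_g$ by the same fresh Gaussian sketch.
* To *absorb* the next steps, with data $G,C,d$, put $G'=M_gG$, $C'=M_cC$ and $N=C'^\top G'$. Then update simultaneously:

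$$\xi\leftarrow\xi+M_c^\top G'N^{-1}(d-C^\top\xi),\quad M_c\leftarrow M_c-C'N^{-\top}G'^\top M_c,\quad M_g\leftarrow M_g-G'N^{-1}C'^\top M_g.$$

There are levels $\ell=0,\dots,\lceil\log_2h\rceil$, and states at level $\ell$ have $m2^\ell$ rows. State $(\ell,0)$ is a compression of the initial state and is prepared in advance.

For each positive multiple $j<h$ of $2^\ell$, let $j'$ be the largest multiple of $2^{\ell+1}$ not exceeding $\max(0,j-2^{\ell+1})$. State $(\ell,j)$ is obtained from state $(\ell+1,j')$ by absorbing steps $j'+1,\dots,j$ and then compressing. This work is spread over steps $j+1,\dots,j+2^\ell$. The parent is complete by the end of step $j$, and $j-j'\le3\cdot2^\ell$.

On step $t$, the tracker absorbs that step into state $(0,t-1)$ and reports $\langle q,\xi\rangle$.

### 3.2 Sampling the Past

Anchors are the multiples of a period $p\le n$. Every time $i\le s$ carries a score $\kappa_i$, and $\kappa$ denotes their sum.

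To draw a pair of times, choose $j$ in proportion to $\kappa_j$ and a lag $l$ in proportion to $|a_l|$. Then take $(j-l,j)$ or $(j,j+l)$ with equal probability. A pair $i\le j$ within $[1,s]$ has probability

$$P_{ij}=\frac{|a_{j-i}|(\kappa_i+\kappa_j)}{2\kappa\sum_l|a_l|}. \tag{5}$$

It contributes $a_{j-i}\phi_i\phi_j^\top/P_{ij}$, and any other pair contributes zero. A *sampled matrix* $\tilde A$ is $I$ plus the mean of $O^*(n)$ independent contributions. By (3), $\mathbb E\tilde A=A_s$. Using the weights $(1,0,0,\dots)$ in place of $(a_l)$ gives a matrix $\tilde\Sigma$ with mean $\Sigma_s$. At $s=0$ all these matrices are $I$.

At anchor $s=ip$, the times in the newest block of $p$ steps first receive score $1$. After the matrices are drawn, each time $j$ in the blocks numbered $i+1-2^l$, for $l=0,1,\dots$, is *rescored* as $\kappa_j=2\|\phi_j\|^2_{\tilde\Sigma^{-1}}$.

### 3.3 Two Rings

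Let $J\ge2$ be logarithmic in $nH/\epsilon$. Given operators $W_0,\dots,W_J$ on a space, define an operator on $J$-tuples by

$$(\operatorname{ring}(W)x)_i=W_0(x_i-x_{i-1})+W_ix_{i-1},\qquad x_0=x_J.$$

If the $W_i$ are equal, this applies the same operator to each copy. Ordinary matrices act on tuples copy by copy, and $\iota_i$ places a vector in copy $i$. To *replicate* a system is to place every equation in every copy, and the query in the first.

For the first ring, draw independent sampled matrices $\tilde A_0,\dots,\tilde A_J$ and let $\mathbb A=\operatorname{ring}(\tilde A)$. Apply Lemma 2 to the quadratic form

$$\|\alpha\|_{\tilde\Sigma}^2+\|\mathbb A\beta-\tilde\Sigma\alpha\|^2,\qquad\alpha,\beta\in\mathbb R^{nJ},$$

and write $P^\top=[F\ \ E]$. Under the Gaussian law with this precision, $\alpha$ has covariance $\tilde\Sigma^{-1}$, and $\mathbb A\beta-\tilde\Sigma\alpha$ is independent standard noise. Reading off the covariance gives

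$$F^\top F=\tilde\Sigma^{-1},\qquad E^\top F=\mathbb A^{-1},\qquad E^\top E=\mathbb A^{-1}(\tilde\Sigma+I)\mathbb A^{-\top}. \tag{6}$$

Let $\hat\theta_s$ be the approximation to $\theta_s$ from line 4 of Algorithm 1. Each new sample gives $J$ equations, and a query $x$ gives a vector $q$:

$$g=(F\iota_iu,\ \iota_ie),\qquad c=(E\iota_iv,\ \iota_ie),\qquad d=y-v^\top\hat\theta_s,\qquad q=(E\iota_1x,\ 0). \tag{7}$$

For the second ring, replicate system (7) and draw independent Hadamard sketches $S_0,\dots,S_J$ with $O^*(p)$ rows. Apply $T_c$ to the vectors $c$ and $q$, and $T_g$ to the vectors $g$, where

$$T_cx=(S_0x_i,\ S_ix_i)_{i\le J},\qquad T_gx=\big(S_0(x_i-x_{i-1}),\ S_ix_{i-1}\big)_{i\le J}. \tag{8}$$

Then $T_c^\top T_g=\operatorname{ring}(S^\top S)$. The resulting system has dimension $O^*(p)$ and is passed to the tracker.

| **Algorithm 1**: cLSTD(λ), the work for anchor $s$ | Complexity |
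|---|---|
| 1 Update $A_s,b_s$ and give the newest block score 1 | $O^*(knp)$ |
| 2 Draw $\tilde\Sigma,\tilde A_0,\dots,\tilde A_J$ | $O^*(kn)$ |
| 3 Factor $\tilde\Sigma^{-1}$ and rescore | $O^*(kn^2)$ |
| 4 From $\hat\theta_s=0$, repeat $O^*(1)$ times: $\hat\theta_s\leftarrow\hat\theta_s+\tilde\Sigma^{-1}(b_s-A_s\hat\theta_s)/(32H)$ | $O^*(n^2)$ |
| 5 Compute $E$, $F$ and the vectors $F\iota_iz_s$ | $O^*(kn^2)$ |
| 6 Draw $S_0,\dots,S_J$ and start a tracker with $h=3p$, $m=O^*(1)$ | $O^*(n+p^2)$ |
| 7 **for** $t=s+1,\dots,s+3p$ **do** | |
| 8 &emsp; Form the equations (7) and apply (8) | $O^*(kn)$ |
| 9 &emsp; Advance the tracker by one step | $O^*(p^{\omega-1})$ |
| 10 &emsp; For a $k$-sparse query $x$, return $\tilde V_t(x)=x^\top\hat\theta_s+{}$the tracker's report | $O^*(kn)$ |

Lines 1–6 run during the $p$ time steps after $s$. The loop runs at double speed during the next $p$ steps. Having caught up, it supplies the predictions for $s+2p<t\le s+3p$. Anchor $0$ is set up beforehand and supplies the first $3p$ predictions. If an operation is ever undefined, the algorithm returns zero from then on.

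When $kn^2\le n^\omega$ we take $p=\lceil(kn^2)^{1/\omega}\rceil$. Otherwise we use a *dense variant* with $p=n$ and no sampling or rings. It computes $A_s$, $\theta_s$ and a Cholesky factor $R^\top R=\Sigma_s$ exactly, and uses (4) with $E=R^{-\top}$ and $F=RA_s^{-1}$. Its tracker starts from $(0,\,E\oplus I,\,F\oplus I)$ and receives the raw vectors $(u,e)$, $(v,e)$ and $(x,0)$.

**Theorem 1** *After an initial $O^*(\min\{kn^2,n^\omega\})$ operations, every time step of cLSTD(λ), including one query, takes*

$$O^*\big(\min\{(kn^2)^{1-1/\omega},\ n^{\omega-1}\}\big)$$

*operations. The algorithm stores $O^*(n^2+kT)$ numbers.*

**Proof** Keep the scores in a tree of partial sums, so that a draw costs $O^*(1)$. A sampled matrix is stored as a list of terms, and it or its transpose can be applied in $O^*(kn)$ operations. Lemma 2 then gives both factorizations. Rescoring multiplies $O^*(p)$ sparse vectors by an explicit factor.

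In line 8 the trace may be dense, but its images obey $F\iota_iz_t=\gamma\lambda F\iota_iz_{t-1}+F\iota_i\phi_t$. Thus $E$ and $F$ are applied only to sparse vectors.

A tracker state at level $\ell$ needs one inversion of size $O^*(2^\ell)$, and products with two dimensions $O^*(2^\ell)$ and one dimension $O^*(p)$. Splitting into square blocks, these cost $O^*(p\,2^{\ell(\omega-1)})$, spread over $2^\ell$ steps. Summing over levels gives line 9.

At most three anchors are active at once. Since $p\le n$, a step costs $O^*(kn^2/p+p^{\omega-1})$, which is the first bound. The dense variant spends $O^*(n^\omega)$ on each set-up and $O^*(n^{\omega-1})$ on each tracker step. Apart from the trajectory and its scores, only $O^*(1)$ matrices with $O^*(n^2)$ entries need to be kept. □

## 4 Accuracy

We first analyze general systems and then show how LSTD(λ) fits them.

### 4.1 Perturbing a System

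Consider a system of $t$ steps with a query $q$. For $K\ge1$, call it *$(K,\sigma,w)$-bounded* if every $C_j^\top G_j$ is invertible and, for $0\le i\le j\le t$,

$$\|\Pi_j-\Pi_i\|\le K,\qquad\|\xi_t-\xi_j\|\le\sigma\sqrt{t-j},\qquad\|(I-\Pi_t)^\top q\|\le w.$$

Then $\|\Pi_j\|\le K$ and $\|\xi_j\|\le2\sigma\sqrt t$. Replication multiplies $\sigma$ by $\sqrt J$ and preserves $K$, $w$ and the value.

The *test pairs* $(j,y)$ are as follows. For $j<t$, the vector $y$ runs through an orthonormal basis of the row space of $\Pi_t-\Pi_j$. For $j=t$, it is the unit vector along $(I-\Pi_t)^\top q$, if that vector is non-zero. Since $\Pi_i\Pi_j=\Pi_j\Pi_i=\Pi_i$ for $i\le j$, each such $y$ is orthogonal to the range of $\Pi_j$.

**Lemma 3** *Let a $(K,\sigma,w)$-bounded system and its query lie in a subspace $\mathcal L$. Let $T_c,T_g$ be linear maps on $\mathcal L$, into a common space, of norm at most $\tau$. Write $T_c^\top T_g=I+\Delta$ on $\mathcal L$ and suppose $K\|\Delta\|\le\eta\le1/4$. Put $\zeta_j=(I+\Delta\Pi_j)^{-1}\Delta\xi_j$, and suppose that every test pair satisfies*

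$$|\langle y,\zeta_j\rangle|\le\frac{\eta\sigma}{K\sqrt\nu}. \tag{9}$$

*Then the system $(T_gg,T_cc,d)$ with query $T_cq$ is bounded with parameters $(1+3\eta)(\tau^2K,\tau\sigma,\tau w)$. Its final value differs from the original by at most $\eta\sigma w$.*

**Proof** We have $(I+\Pi_j\Delta)G_j=G_j(C_j^\top G_j)^{-1}C_j^\top(I+\Delta)G_j$. Hence the new matrices $C_j^\top(I+\Delta)G_j$ are invertible. The new solutions and projectors are $T_g\tilde\xi_j$ and $T_g\tilde\Pi_jT_c^\top$, where

$$\tilde\xi_j=(I+\Pi_j\Delta)^{-1}\xi_j,\qquad\tilde\Pi_j=(I+\Pi_j\Delta)^{-1}\Pi_j.$$

Since $\|\tilde\Pi_j-\Pi_j\|\le4\eta K/3$, the first parameter is as claimed.

Next, $\zeta_j=\Delta\tilde\xi_j$, and

$$(I+\Pi_t\Delta)(\tilde\xi_t-\tilde\xi_j)=\xi_t-\xi_j-(\Pi_t-\Pi_j)\zeta_j.$$

The matrix $\Pi_t-\Pi_j$ has rank $\nu(t-j)$. By (9), the last term has norm at most $\eta\sigma\sqrt{t-j}$. As $(1+\eta)/(1-\eta)\le1+3\eta$, this gives the second parameter.

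The identity $I-(I+\Delta)\tilde\Pi_t=(I-\Pi_t)(I+\Delta\Pi_t)^{-1}$ shows that the new projected query is $T_c(I+\Delta\Pi_t)^{-\top}(I-\Pi_t)^\top q$. This gives the third.

Finally, $(I+\Delta)\tilde\xi_t=\xi_t+(I-\Pi_t)\zeta_t$. The value therefore changes by $\langle(I-\Pi_t)^\top q,\zeta_t\rangle$, and (9) applies. □

**Theorem 2** *Fix $t\le h$ and $\eta\in(0,1)$. Suppose the first $t$ steps of the system represented by the tracker's initial state are $(K,\sigma,w)$-bounded. If $m$ exceeds $\nu K^2/\eta^2$ by suitable logarithmic factors, then whp the report at step $t$ is within $\eta\sigma w$ of the value.*

**Proof** Absorbing the first $i$ steps of a represented system applies $I-\Pi_i$ to the remaining vectors $g$, and its transpose to the vectors $c$ and $q$. It subtracts $\langle c,\xi_i\rangle$ from each $d$. The new projectors are $\Pi_j-\Pi_i$ and the new solutions are $\xi_j-\xi_i$. Absorption thus preserves the three bounds. It also preserves the sum of the state's $\langle q,\xi\rangle$ and the final value of the represented system.

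Now consider compressing a $(K,\sigma,w)$-bounded system with at most $3\cdot2^\ell$ steps to $m2^\ell$ rows. We apply Lemma 3 with $T_c=T_g=S$ and tolerance $\eta'=\eta/(10\lceil1+\log_2h\rceil)$. Let $\mathcal L$ be the span of the system's vectors and query. T2 gives $K\|\Delta\|\le\eta'$ whp.

To check (9), fix a test pair and put $\chi=\langle y,\Delta\tilde\xi_j\rangle$. On $\mathcal L$, define

$$P=I-yy^\top,\qquad\Delta'=P\Delta P,\qquad\xi'=(I+\Pi_j\Delta')^{-1}\xi_j,$$

with $\xi'=0$ if $K\|\Delta'\|>\eta'$. Both $\tilde\xi_j$ and $\xi'$ lie in the range of $\Pi_j$, so they are orthogonal to $y$. Thus $\Delta\tilde\xi_j=\Delta'\tilde\xi_j+\chi y$. When $K\|\Delta\|\le\eta'$, it follows that

$$\chi=\langle Sy,S\xi'\rangle-\chi\,\big\langle y,\Delta(I+\Pi_j\Delta')^{-1}\Pi_jy\big\rangle.$$

The last inner product has magnitude at most $1/3$. The vector $S\xi'$ depends only on $SP$, which is independent of $Sy$. Its norm is at most $\frac32\|\xi_j\|\le3\sigma\sqrt{3\cdot2^\ell}$. Given $SP$, the first inner product is therefore a centered Gaussian of variance at most $27\sigma^2/m$. This proves (9) whp.

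The report at step $t$ descends from at most one state $(\ell,j_\ell)$ per level, each with its own independent sketch. These satisfy $t-j_\ell\le1+3(2^\ell-1)$, so the preceding argument applies to each in turn. Every compression multiplies the parameters by at most $1+5\eta'$, so they never double. Each changes the value by at most $4\eta'\sigma w$, and the changes sum to less than $\eta\sigma w$. □

### 4.2 Rings and Sampling

The proof above used the rotation invariance of Gaussian sketches, which are too slow for the outer reductions. The ring takes its place.

**Lemma 4** *Fix a vector $\xi$, an operator $Q$ with $\|Q\|\le K$ where $K\ge1$, and a unit $J$-tuple $y$. Let $\Gamma_0,\dots,\Gamma_J$ be independent. Suppose that whp $\|\Gamma_i\|\le1/(6K)$, and that for each fixed $y'$, whp $|\langle y',\Gamma_i\xi\rangle|\le\mu\|y'\|$. Put $\Gamma=\operatorname{ring}(\Gamma_0,\dots,\Gamma_J)$ and $\bar\xi=(\xi,\dots,\xi)$. Then whp*

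$$|\langle y,(I+\Gamma Q)^{-1}\Gamma\bar\xi\rangle|\le2J\mu+2^{1-J}\sqrt J\,\|\xi\|.$$

**Proof** We have $\|\Gamma\|\le3\max_i\|\Gamma_i\|$, so whp $\|\Gamma Q\|\le1/2$. The truncated series $N=\sum_{l<J}(-\Gamma Q)^l$ then has norm at most $2$ and is within $2^{1-J}$ of the inverse. Also $\Gamma\bar\xi=\sum_i\iota_i\Gamma_i\xi$, because $\Gamma_0$ cancels on a constant tuple.

The operator $\Gamma_i$ occurs only on the link from copy $i-1$ to copy $i$. A path that starts in copy $i$ needs $J$ moves to cross that link. Hence $N\iota_i$ is independent of $\Gamma_i$. Condition on the other operators and take $y'=(N\iota_i)^\top y$. Each of the $J$ terms is at most $2\mu$ whp. □

**Lemma 5** *Let $\eta_0\le1/2$ satisfy $1/\eta_0=O^*(1)$, and let $R^\top R=\Sigma_s$. With $O^*(n)$ draws per matrix, the following hold whp at every anchor.*

1. *$\frac12\Sigma_s\preceq\tilde\Sigma\preceq\frac32\Sigma_s$ and $\|R^{-\top}(\tilde A-A_s)R^{-1}\|\le\eta_0$.*
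2. *Let $x,y$ be chosen independently of the draws for $\tilde A$, with $|\phi_i^\top x|\le\mu\|\phi_i\|_{\Sigma_s^{-1}}$ for all $i\le s$. Then $|y^\top R^{-\top}(\tilde A-A_s)x|\le\eta_0\mu\|y\|$.*
3. *$\|\hat\theta_s-\theta_s\|_{\Sigma_s}\le\epsilon/(4H)$.*

**Proof** Assume part 1 at earlier anchors. Rescoring at an anchor $s'$ gave a score between one and four times $\|\phi_j\|^2_{\Sigma_{s'}^{-1}}$. Put $\psi_j=R^{-\top}\phi_j$. Since $\Sigma$ increases with time and $\|\psi_j\|\le1$, every current score satisfies $\kappa_j\ge\|\psi_j\|^2$.

To bound their sum, consider the scores left by anchor $ip$. Group the blocks $i'$ with $2^l\le i+1-i'<2^{l+1}$. Each was last rescored at anchor number $i'+2^l-1\ge i+1-2^l$, and the whole group had arrived by anchor number $i+1-2^l$. Because $\sum_{j\le s'}\|\phi_j\|^2_{\Sigma_{s'}^{-1}}\le n$, the group's scores sum to at most $4n$. The newest block adds $p\le n$. Hence $\kappa=O^*(n)$.

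Let $Z=a_{j-i}\psi_i\psi_j^\top/P_{ij}$ be one transformed contribution. By (5), $|a_{j-i}|/P_{ij}\le4\kappa/(\kappa_i+\kappa_j)$. Thus $\|Z\|\le2\kappa$ and

$$\mathbb EZZ^\top\preceq4\kappa\sum_{i\le j\le s}|a_{j-i}|\,\psi_i\psi_i^\top\preceq8\kappa I.$$

The same holds for $Z^\top Z$, and for the contributions to $\tilde\Sigma$. T1 gives part 1.

For part 2, use $|\psi_j^\top Rx|\le\mu\sqrt{\kappa_j}$ in the same calculation. The scalar $y^\top ZRx$ is bounded by $2\kappa\mu\|y\|$ and has second moment at most $8\kappa\mu^2\|y\|^2$. Apply T1 again.

For part 3, Lemma 1 and part 1 show that $\tilde\Sigma^{-1/2}A_s\tilde\Sigma^{-1/2}$ has norm at most $4$ and symmetric part at least $I/(2H)$. Each pass of line 4 therefore multiplies the squared error in the $\tilde\Sigma$ norm by at most $1-1/(64H^2)$. Initially $\|\theta_s\|_{\Sigma_s}\le H\sqrt T$, again by Lemma 1. □

### 4.3 Application to LSTD(λ)

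The *reference system* at anchor $s$ is (4) with $E=R^{-\top}$, $F=RA_s^{-1}$, and $\hat\theta_s$ in place of $\theta_s$. We index its steps by the time $j>s$. Put

$$\hat\theta_j=\theta_j+A_j^{-1}A_s(\hat\theta_s-\theta_s).$$

**Lemma 6** *For any rewards and any $s\le j\le t$, the reference system is well defined and has value $x^\top(\hat\theta_t-\hat\theta_s)$ at time $t$. It satisfies $\|I-\Pi_j\|\le3H$ and $\|(I-\Pi_t)^\top q\|\le3H\|x\|_{\Sigma_t^{-1}}$, and*

$$\|\xi_t-\xi_j\|^2=\|\hat\theta_t-\hat\theta_j\|^2_{\Sigma_j}+\sum_{j<i\le t}\big(r_i^2+(\phi_i^\top\hat\theta_t)^2\big). \tag{10}$$

**Proof** Let $U,V,\mathbf y$ collect the samples from times in $(s,j]$. Then $C_j^\top G_j=I+V^\top A_s^{-1}U$, which is invertible because $A_j=A_s+UV^\top$ is.

Consider the vector $\big(R(\hat\theta_j-\hat\theta_s),\ \mathbf y-V^\top\hat\theta_j\big)$, padded with zeros. It satisfies every equation so far. It lies in the range of $G_j$, since $A_s(\hat\theta_j-\hat\theta_s)=U(\mathbf y-V^\top\hat\theta_j)$. It is therefore $\xi_j$, which gives the value and (10).

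On the coordinates of later samples, $I-\Pi_j$ is the identity. On the others it equals $XA_j^{-1}Y^\top$, where

$$X=\begin{pmatrix}R\\-V^\top\end{pmatrix},\qquad Y=\begin{pmatrix}R^{-\top}A_s^\top\\-U^\top\end{pmatrix}.$$

Indeed, the columns of $X$ and $Y$ span the orthogonal complements of the vectors $c$ and $g$ respectively, and $Y^\top X=A_j$.

Now $X^\top X=\Sigma_j$ and $X^\top q=x$. Lemma 1 gives $Y^\top Y\preceq\big(8+(H/H_\lambda)^2\big)\Sigma_j\preceq9(H/H_\lambda)^2\Sigma_j$. Both norm bounds follow from the last statement of Lemma 1. □

An error bar must be multiplied by a scale, which in regression is the noise level. For arbitrary data we measure the scale from LSTD's own recent behavior. Let $\sigma_t$ be the least $\sigma\ge1$ such that, whenever $\max(0,t-3n)\le j<j'\le t$,

$$\|\theta_{j'}-\theta_j\|^2_{\Sigma_j}+\sum_{j<i\le j'}(\phi_i^\top\theta_{j'})^2\le\sigma^2(j'-j), \tag{11}$$

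$$|\phi_i^\top(\theta_{j'}-\theta_j)|\le\sigma\|\phi_i\|_{\Sigma_j^{-1}}\quad\text{for all }i\le j. \tag{12}$$

Condition (11) measures the change in fit per transition. Condition (12) counts the error bars by which old predictions have moved. The algorithm does not need to know $\sigma_t$, and Section 5 bounds it.

**Theorem 3** *The sizes in cLSTD(λ) can be chosen, within the cost of Theorem 1, so that the following holds. For any data and any $k$-sparse queries $x_1,\dots,x_T$ that do not depend on the learner's random numbers, with probability at least $1-\delta$,*

$$|\tilde V_t(x_t)-x_t^\top\theta_t|\le\epsilon\,\sigma_t\,\|x_t\|_{\Sigma_t^{-1}}\qquad\text{for all }t\le T.$$

**Proof** Fix $t$, let $s\ge t-3n$ be the anchor serving it, and write $w_0=\|x_t\|_{\Sigma_t^{-1}}$. For large constants $C$ and $C'$, chosen in that order, set

$$J=\lceil C'\log(2nH/\epsilon)\rceil,\qquad\eta=\epsilon/(CH^3J).$$

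*The reference system.* Condition on the scores and on $\tilde\Sigma$, which determine $\hat\theta_s$. Lemmas 1 and 5 give $\|\hat\theta_j-\theta_j\|_{\Sigma_j}\le\epsilon/2$ for all $j\ge s$. Replacing $\theta_t$ by $\hat\theta_t$ thus changes the prediction by at most $\epsilon w_0/2$. By the triangle inequality, the $\hat\theta_j$ satisfy (11) and (12) on $[s,t]$ with $2\sigma_t$. Lemma 6 shows that the reference system is $(6H,\,3\sigma_t,\,3Hw_0)$-bounded.

*The first ring.* System (7) is the image of the replicated reference system under

$$T_c=ER^\top\oplus I,\qquad T_g=FA_sR^{-1}\oplus I.$$

Let $\Gamma$ be the ring of the operators $\Gamma_i=RA_s^{-1}(\tilde A_i-A_s)R^{-1}\oplus0$. We have $\|RA_s^{-1}R^\top\|\le H$, and the first block of $\xi_j$ is $R(\hat\theta_j-\hat\theta_s)$. Lemma 5 and (12) therefore give, whp for each fixed $y'$,

$$\|\Gamma_i\|\le H\eta_0,\qquad|\langle y',\Gamma_i\xi_j\rangle|\le2H\eta_0\sigma_t\|y'\|.$$

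For small $\eta_0$, it follows that $\mathbb A$ is invertible with $\|R\mathbb A^{-1}R^\top\|\le2H$. By (6), both maps have norm at most $4H$, and $T_c^\top T_g=(I+\Gamma)^{-1}$. In the notation of Lemma 3,

$$\Delta=-(I+\Gamma)^{-1}\Gamma,\qquad\zeta_j=-\big(I+\Gamma(I-\Pi_j)\big)^{-1}\Gamma\bar\xi_j.$$

Lemma 4 with $Q=I-\Pi_j$ bounds each test inner product by

$$4JH\eta_0\sigma_t+O\big(2^{-J}\sqrt{Jn}\,\sigma_t\big).$$

Our choice of $J$, and a small enough $\eta_0$ with $1/\eta_0=O^*(1)$, now give all the hypotheses of Lemma 3. System (7) is thus bounded with parameters of order $(H^3,\ H\sqrt J\sigma_t,\ H^2w_0)$.

*The second ring.* Condition on system (7), and now let $\xi_j,\Pi_j$ refer to it. Its vectors and query span a subspace $\mathcal L$ of dimension $O(Jp)$. Let $\Gamma_i$ be the operator on $\mathcal L$ given by the form $S_i^\top S_i-I$, and let $\Gamma$ be their ring. On $\mathcal L^J$ the maps (8) have

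$$\Delta=\Gamma,\qquad\zeta_j=(I+\Gamma\Pi_j)^{-1}\Gamma\bar\xi_j.$$

We know that $\|\xi_j\|=O(H\sqrt{Jp}\,\sigma_t)$. By T3, for any $\eta_1$ with $1/\eta_1=O^*(1)$, sketches with $O^*(p)$ rows give, whp for each fixed $y'$,

$$\|\Gamma_i\|\le\eta_1,\qquad|\langle y',\Gamma_i\xi_j\rangle|\le\eta_1\sigma_t\|y'\|.$$

For small enough $\eta_1$, Lemma 4 with $Q=\Pi_j$ verifies (9), and Lemma 3 applies with $\tau=3$. The tracker therefore receives a system with $\nu=2J^2$ and parameters of order $(H^3,\ HJ\sigma_t,\ H^2w_0)$.

*The tracker.* Theorem 2 applies with $m=O^*(1)$. The two rings and the tracker each change the value by $O(\eta H^3J\sigma_tw_0)$. For large $C$, the sum is at most $\epsilon\sigma_tw_0/2$. In the dense variant, Theorem 2 applies directly to the reference system. A union bound over $t$ finishes the proof. □

## 5 Consequences for Data Efficiency

Suppose now that the data come from a Markov reward process whose value function is linear, with weights $\theta^*$. Write $V_t=\phi_t^\top\theta^*$, so that $|V_t|\le H$.

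### 5.1 Confidence Bounds

Any confidence ellipsoid for LSTD(λ) gives almost the same bound on the predictions of cLSTD(λ).

**Corollary 1** *On any trajectory with $\|\theta_j-\theta^*\|_{\Sigma_j}\le\beta$ for $0\le j\le T$, we have $\sigma_t\le3(\beta+H)$. Hence, with probability $1-\delta$, for all $t\le T$,*

$$|\tilde V_t(\phi_t)-V_t|\le\big((1+3\epsilon)\beta+3\epsilon H\big)\|\phi_t\|_{\Sigma_t^{-1}}.$$

**Proof** For $j<j'$ we have $\|\theta_{j'}-\theta_j\|_{\Sigma_j}\le2\beta$, which gives (12). The left side of (11) is at most $6\beta^2+2H^2(j'-j)$. Apply Theorem 3. □

### 5.2 Cumulative Error

The scale can be much smaller than a confidence radius. In the following case it has no factor of $n$.

**Corollary 2** *Suppose the transitions are deterministic and the rewards are independent. With probability $1-2\delta$, every $\sigma_t$ is $O(B)$, where $B=H\big(\|\theta^*\|+H+\sqrt{\log(T/\delta)}\big)$, and*

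$$\sum_{t\le T}\big(\tilde V_t(\phi_t)-V_t\big)^2=O\Big(B^2\,n\log\big(1+\tfrac1n\textstyle\sum_t\|\phi_t\|^2\big)\Big).$$

**Proof** Split $\theta_t$ into the solutions for the mean rewards and for the reward noise. Conditions (11) and (12) bound seminorms, so the parts can be treated separately.

The first part is $\theta^*-A_t^{-1}(\theta^*+z_tV_t)$. By Lemma 1 it meets the hypothesis of Corollary 1 with $\beta=H\|\theta^*\|+H^2$.

The second part's prediction at $x$ is a sum of independent, centered, bounded terms. By Lemma 1 its coefficient vector has norm at most $H\|x\|_{\Sigma_t^{-1}}$. Hoeffding's inequality bounds it by $O(B)$ error bars, simultaneously for all $t$ and all $x=\phi_i$. This gives (12), and also bounds LSTD's own error.

For (11), apply Lemma 6 at anchor $0$ with the noise as rewards. Then $\xi_j=\Pi_j(0,\mathbf y)$, where $\mathbf y$ lists all the targets. The matrix $\Pi_{j'}-\Pi_j$ is deterministic, with rank $2(j'-j)$ and norm at most $6H$. Apply Hoeffding's inequality to an orthonormal basis of its row space, and use (10).

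Theorem 3 now bounds each error by $O(B)\|\phi_t\|_{\Sigma_t^{-1}}$. Finally, $\sum_t\|\phi_t\|^2_{\Sigma_t^{-1}}\le\ln\det\Sigma_T\le n\ln(\operatorname{tr}\Sigma_T/n)$. □

This bound depends on the predictions being current. Consider a chain that spends $D$ steps in each of $n$ regions, with indicator features and independent values $\pm\frac12$. A learner that ignores its latest $D$ transitions has expected cumulative error at least $nD/4$. The bound in Corollary 2 grows only logarithmically in $D$.

Where a lag is acceptable, the cost of iLSTD is already enough, up to the factors hidden in $O^*$.

**Corollary 3** *On arbitrary data, with $O^*(kn)$ operations per step and probability $1-\delta$, one can hold at every time $t\le T$ an explicit vector $\hat\theta_s$ with $s\ge t-2n$ and $\|\hat\theta_s-\theta_s\|_{\Sigma_s}\le\epsilon$.*

**Proof** Run only lines 1–4, with $p=n$, and apply Lemma 5. □

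## 6 Conclusion

Sparse features let a learner follow LSTD(λ) after every transition, whatever the conditioning, at a cost per step of about $n^{2-2/\omega}$. For every $\omega>2$ this is below $n^{\omega-1}$, the cost per equation of dense elimination. With a lag of $2n$ transitions, nearly linear cost suffices.

The result has limits. It does not give linear cost and zero lag together, unless the exponent of matrix multiplication is 2. The factors hidden in $O^*$ are large, and we make no claim about practical speed. The data must not depend on the predictions, which covers policy evaluation but not control. Finally, Lemma 2 relies on exact arithmetic, and the Lanczos process is unstable in floating point. Kelner [2026] recently matched the exact-arithmetic cost of a single sparse solve in bit operations, up to logarithmic factors. Doing the same for the factorization in Lemma 2 is the main step toward a finite-precision version.
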